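# Beyond the Factor √2: Faster Continuized Acceleration for Strongly Quasar-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth $(\tau,\mu)$-strongly quasar-convex functions, the best known linear rate is due to Hermant, Aujol, Dossal, Huang and Rondepierre (2025). With $\kappa=\mu/L$ and $\beta=\tau\sqrt{2\kappa/(2-\tau)}$, its exponent is $(1-\kappa^{1/4})\beta$ per exact gradient. When the gradient is $L$-Lipschitz and $\kappa\le10^{-3}$, we obtain the exponent $\frac{11}{10}\beta/(1+\beta)$. For $\tau=1$, this raises the leading constant from $\sqrt2$ to more than $1.55$. The algorithm runs the continuized dynamics on a time-varying upper envelope of the objective, and it gives a strict gain under any finite lower bound on the curvature. Without such a bound, we prove that no randomized algorithm improves the leading constant. In that case we determine the optimal exponent up to a factor $1+O(\beta)$, also for stochastic gradients under strong growth.

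**Keywords:** Non-Convex Optimization, Quasar-Convexity, Continuized Algorithms, Moreau Envelopes, Oracle Complexity

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and attain its minimum at $x^*$. We ask how fast gradient evaluations can solve

$$f^*:=\min_{x\in\mathbb R^d}f(x).\tag{P}$$

We say that a method has *exponent* $\Lambda$ if its error after $k$ gradient evaluations is of order $e^{-\Lambda k}$. For $\mu$-strongly convex functions with $L$-Lipschitz gradient, the best exponent is known. With $\kappa=\mu/L$, Nesterov's classical bound gives $\sqrt\kappa$ (Nesterov, 2018). The triple momentum method gives $2\sqrt\kappa$ to leading order (Van Scoy et al., 2018), which is optimal (Drori and Taylor, 2022). The factor $2$ relies on convexity inequalities between consecutive iterates. We study the same question under strong quasar-convexity, which only compares each point with $x^*$.

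### 1.1 Momentum under Strong Quasar-Convexity

Hinder et al. (2020) obtained an exponent of order $\tau\sqrt\kappa$, up to the logarithmic cost of a line search. They also proved that deterministic methods need $\Omega(1/(\tau\sqrt\kappa))$ evaluations. Wang and Wibisono (2023) removed the line search by using the continuized method of Even et al. (2021). In this method, two variables mix in continuous time and take gradient steps at Poisson times.

The closest work to ours is Hermant et al. (2025). Following Aujol et al. (2022), they put a negative quadratic term in the Lyapunov function and reach the exponent $(1-\kappa^{1/4})\beta$, where

$$\beta:=\tau\sqrt{\frac{2\kappa}{2-\tau}}.$$

Later papers apply continuized methods to aiming conditions (Hermant, 2026), zeroth-order oracles (Gbaguidi and Hermant, 2026) and networks (Kuruzov et al., 2026). To our knowledge, none improves this exponent.

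### 1.2 Limits of the Known Rate and Contributions

Existing continuized analyses use only an upper bound on the curvature, whereas a Lipschitz gradient bounds it on both sides. We show that this difference changes the optimal rate.

**Contributions.** (i) For exact $L$-Lipschitz gradients, we multiply the leading constant by $11/10$. Any finite lower curvature bound gives a factor larger than $1$ (Theorem 6).

(ii) Under exactly the assumptions of Hermant et al. (2025), including stochastic gradients, we replace the loss $1-\kappa^{1/4}$ by $1/(1+\beta)$. Our bound controls the expected error itself, with no random weight (Theorem 7).

(iii) We match (ii) with a lower bound for all randomized algorithms (Theorem 9). Hence (i) is impossible under an upper curvature bound alone.

| Result | Exponent | $\tau=1$, $\kappa=10^{-4}$ | $\tau=1$, $\kappa\to0$ |
|---|---|---|---|
| Wang and Wibisono (2023) | $\tau\sqrt\kappa$ | 1 | 1 |
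| Hermant et al. (2025) | $(1-\kappa^{1/4})\beta$ | 1.273 | 1.414 |
| Theorem 7 | $\beta/(1+\beta)$ | 1.394 | 1.414 |
| Theorem 6, Lipschitz gradient | $\frac{11}{10}\beta/(1+\beta)$ | 1.534 | 1.556 |

*Table 1: Exponents per exact gradient. The numerical values are in units of $\sqrt\kappa$.*

## 2 Assumptions and Notations

The starting point is $x_0$, and $E_0:=f(x_0)-f^*+\mu\|x_0-x^*\|^2$. We write $t_+=\max\{t,0\}$.

### 2.1 Geometrical Assumptions

**Assumption 1 ($L$-smooth).** For all $x,y$, $\;f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2$.

Equivalently, $f-\frac L2\|\cdot\|^2$ is concave. In particular, $f$ is $C^1$.

**Assumption 2 (SQC$_{\tau,\mu}$).** For some $\tau\in(0,1]$, $\mu>0$ and all $x$,

$$\langle\nabla f(x),x-x^*\rangle\ge\tau\Big(f(x)-f^*+\frac\mu2\|x-x^*\|^2\Big).$$

**Assumption 3 (LC$_\ell$).** For some $\ell\ge1$ and all $x,y$, $\;f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge-\frac{\ell L}2\|x-y\|^2$.

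A function whose first-order remainder is at most $\frac C2\|x-y\|^2$ in absolute value has a $C$-Lipschitz gradient. To see this, add $\frac C2\|\cdot\|^2$ and apply cocoercivity (Nesterov, 2018, Theorem 2.1.5). Thus Assumptions 1 and 3 with $\ell=1$ say exactly that $\nabla f$ is $L$-Lipschitz.

**Lemma 1** (Hinder et al., 2020, Corollary 1). *Under Assumption 2, $f(x)-f^*\ge\frac m2\|x-x^*\|^2$ for all $x$, where $m:=\frac{\tau\mu}{2-\tau}$.*

### 2.2 Stochastic Gradients

**Assumption 4 (SGC$_\rho$).** A call at $x$ returns $\nabla f(x,\xi)$ for a fresh independent sample $\xi$. For some $\rho\ge1$,

$$\mathbb E\,\nabla f(x,\xi)=\nabla f(x),\qquad\mathbb E\|\nabla f(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2.$$

Replacing $f$ by $f/L$ does not change $\tau,\kappa,\ell$ or $\rho$. **We therefore write the algorithms and the lemmas supporting them for $L=1$**, so that $\mu=\kappa$. The theorems hold for every $L$.

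## 3 How to Wait Longer Between Gradient Steps

Fix $\varepsilon\in[\frac\beta{1+\beta},1)$ and set

$$r=(1-\varepsilon)\beta<1,\qquad\eta=\frac{2r}{\tau(2-r)}.$$

Between gradient steps, our algorithms follow the linear system

$$\dot x_t=\eta(z_t-x_t),\qquad\dot z_t=\frac r2(x_t-z_t).\tag{1}$$

Its flow, denoted $\Phi_t$, is available in closed form. The Lyapunov function will decay like $e^{-rt}$. The exponent is therefore $r$ times the mean time elapsed per gradient, and for the usual Poisson clock this mean is $1$. We increase it in three steps. The lemmas of this section are proved in the Appendix.

### 3.1 Upper Envelopes

Set $f_0=f$ and, for $s\in(0,1]$,

$$f_s(x):=\sup_w\Big\{f(w)-\frac1{2s}\|w-x\|^2\Big\}\ge f(x).$$

This is the upper Moreau envelope, or sup-convolution (see Lasry and Lions, 1986). For $s=1$ it may be infinite.

**Lemma 2.** *Let Assumption 1 hold and $s\in[0,1)$. The equation $G=\nabla f(x+sG)$ has a unique solution $G=G_s(x)$, and the following hold.*

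1. *The map $(s,x)\mapsto f_s(x)$ is continuous on $[0,1)\times\mathbb R^d$. It is $C^1$ where $s>0$, with $\nabla f_s(x)=G$ and $\partial_sf_s(x)=\frac12\|G\|^2$.*
2. *For all $x'$, $\;f_s(x')\le f_1(x)+\frac{\|x'-x\|^2}{2(1-s)}$.*
3. *$f_1(x-\nabla f(x))\le f_s(x)-\frac{1-s}2\|G\|^2$.*
4. *Under Assumption 2 with $\kappa\le1$,*
$$\langle G,x-x^*\rangle+s\|G\|^2\ge\tau\Big(f_s(x)-f^*+\frac\kappa2\|x-x^*\|^2\Big).$$

By part 3, a gradient step controls $f_1$, which is larger than $f$. After each step we can let $s$ decrease from $1$ to $0$. By part 1, this produces extra dissipation, which pays for a longer wait.

The quantity $f-\frac12\|\nabla f\|^2$ behind part 3 is familiar from the analysis of optimized convex methods (Park et al., 2023). A gain from two-sided smoothness is also known for gradient descent seeking stationary points (Abbaszadehpeivasti et al., 2022).

### 3.2 Unbiased Gradients of the Envelope

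The vector $G_s(x)$ is defined implicitly, but an unbiased estimate suffices. We use the random truncation of Rhee and Glynn (2015). Multilevel estimators of this kind were applied to Moreau envelopes in convex optimization by Asi et al. (2021).

Put $\lambda=\frac{\ell-1}2$ and $a=a(s)=\frac{(1+\lambda)s}{1+\lambda s}\in[0,1)$. Define

$$g_0=0,\qquad g_{j+1}=\frac{\nabla f(x+sg_j)+\lambda sg_j}{1+\lambda s},\qquad\widehat G_{s,N}(x)=\sum_{j=1}^N\frac{g_j-g_{j-1}}{a^{j-1}}.$$

Computing $\widehat G_{s,N}(x)$ takes $N$ gradients, the first of which is $\nabla f(x)$.

**Lemma 3.** *Let Assumptions 1 and 3 hold, and let $\mathbb P(N\ge j)=a^{j-1}$ for $j\ge1$, with $N=1$ if $s=0$. Then*

$$\mathbb E\,\widehat G_{s,N}(x)=G_s(x),\qquad\mathbb E\|\widehat G_{s,N}(x)\|^2\le(1+a)\|G_s(x)\|^2.$$

### 3.3 The Clock and the Algorithm

For $s\in[0,1)$, let

$$\theta(s)=\frac2{1-a(s)},\qquad v(s)=\theta(s)(1+a(s))-\frac{1-s}{\theta(s)}+\frac{\ell^2s^2}{\theta(s)^2}+\frac s{10}.\tag{2}$$

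Since $\theta(1+a)=\frac{2(1+\ell s)}{1-s}$ and $\theta\ge2$, we have $v(s)\ge\frac3{2(1-s)}$. Hence $t_0:=\int_0^1ds/v(s)\le\frac13$. We define a level $s_t$ and a weight $\theta_t$ as follows.

- For $0<t<t_0$, let $s_t$ solve $t=\int_{s_t}^1ds/v(s)$, and put $\theta_t=\theta(s_t)$. Then $\dot s_t=-v(s_t)$ and $t\le1-s_t$.
- For $t\ge t_0$, put $s_t=0$ and $\theta_t=1$.

Let $S(t)=\exp(-\int_0^tdu/\theta_u)$. Under the *reference law* $\mathbb P^\circ$, the time $T$ has density $S(t)/\theta_t$. Given $T$, the integer $N$ is distributed as in Lemma 3 with $s=s_T$. The mean time per gradient is

$$\Theta_\ell:=\mathbb E^\circ[T]\,/\,\mathbb E^\circ[N].$$

**Lemma 4.** *For every $\ell\ge1$, $\Theta_\ell\ge1+\frac1{4\ell+13}$. Moreover, $\Theta_1\ge\frac{11}{10}$.*

We tilt this law to obtain bounds after a fixed number of gradients. Since $1<\mathbb E^\circ[e^{rT}]<\infty$, there is a unique $q\in(0,1)$ with $\mathbb E^\circ[e^{rT}q^N]=1$. Jensen's inequality gives

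$$q\le e^{-\Theta_\ell r}.\tag{3}$$

Let $(T_j,N_j)_{j\ge1}$ be independent, each with density $e^{rT}q^N$ with respect to $\mathbb P^\circ$. This law depends only on $r$ and $\ell$. Starting from $(\tilde x_0,\tilde z_0)=(x_0-\nabla f(x_0),\,x_0)$, the *envelope algorithm* is

$$\begin{cases}(y_j,z_j)=\Phi_{T_j}(\tilde x_{j-1},\tilde z_{j-1}),\\[2pt]\tilde x_j=y_j-\nabla f(y_j),\\[2pt]\tilde z_j=z_j-\dfrac{\theta_{T_j}}\eta\,\widehat G_{s_{T_j},N_j}(y_j).\end{cases}\tag{EA}$$

It uses no function values. After $j$ iterations it has used $n_j=1+N_1+\dots+N_j$ gradients. Given a budget $k\ge1$, it returns $\hat x_k:=\tilde x_J$, where $J=\max\{j:n_j\le k\}$.

## 4 Improved Convergence Rates and Trajectory-Wise Guarantees

We first recall the result to be improved.

**Theorem 5** (Hermant et al., 2025, Section 4.1). *Let Assumptions 1, 2 and 4 hold, and let $\varepsilon\in[\kappa^{1/4},1)$. Let $\mathcal T_k$ be the $k$-th jump time of a unit-rate Poisson process. The continuized Nesterov algorithm driven by this process, suitably tuned, satisfies*

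$$\mathbb E\big[e^{(1-\varepsilon)\beta\mathcal T_k/\rho}(f(\tilde x_k)-f^*)\big]\le E_0/\varepsilon.$$

### 4.1 A Larger Leading Constant

**Theorem 6.** *Let Assumptions 1, 2 and 3 hold with $\kappa\le10^{-3}$, and let $\varepsilon\in[\frac\beta{1+\beta},1)$. For every $k\ge1$, the output of (EA) uses at most $k$ exact gradients and satisfies*

$$\mathbb E[f(\hat x_k)-f^*]\le\frac2\varepsilon\,e^{-\Theta_\ell(1-\varepsilon)\beta k}E_0,\qquad\Theta_\ell\ge1+\frac1{4\ell+13}.$$

*In particular, if $\nabla f$ is $L$-Lipschitz, then*

$$\mathbb E[f(\hat x_k)-f^*]\le\frac2\varepsilon\exp\Big(-\frac{11}{10}(1-\varepsilon)\,\tau\sqrt{\frac2{2-\tau}}\sqrt{\frac\mu L}\;k\Big)E_0.$$

**Comments.** The budget $k$ includes every gradient used inside $\widehat G$. The factor $11/10$ is the same for all $\tau$, whereas the gain of Theorem 5 over Wang and Wibisono (2023) vanishes as $\tau\to0$. We do not claim that $11/10$ is optimal, and we do not know whether a similar gain is possible for $\rho>1$.

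### 4.2 Stochastic Gradients and Unrestricted Negative Curvature

Without Assumption 3, we keep the usual continuized updates and change only the parameters and the rate of the clock. Let $\tilde x_0=\tilde z_0=x_0$, and let the $T_k$ be independent exponential variables of rate $\rho-r$. Set

$$(y_k,z_k)=\Phi_{T_k}(\tilde x_{k-1},\tilde z_{k-1}),\quad\tilde x_k=y_k-\frac{\nabla f(y_k,\xi_k)}\rho,\quad\tilde z_k=z_k-\frac{\nabla f(y_k,\xi_k)}{\rho\eta}.\tag{4}$$

**Theorem 7.** *Let Assumptions 1, 2 and 4 hold, and let $\varepsilon\in[\frac\beta{1+\beta},1)$. The iterates (4) satisfy*

$$\mathbb E[f(\tilde x_k)-f^*]\le\frac1\varepsilon\Big(1-\frac{(1-\varepsilon)\beta}\rho\Big)^kE_0.$$

There is no restriction on $\kappa$. Since $\frac\beta{1+\beta}\le\frac12\sqrt\beta<\kappa^{1/4}$, the range of $\varepsilon$ strictly contains that of Theorem 5.

### 4.3 High-Probability and Almost Sure Bounds

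Both theorems have the form $\mathbb E[Y_k]\le Ce^{-\Lambda k}$, where $Y_k\ge0$ is the error. By Markov's inequality, $Y_k\le c_0Ce^{-\Lambda k}$ with probability at least $1-1/c_0$. No part of the exponent is lost to the fluctuations of the clock.

For every $\Lambda'<\Lambda$, the sum $\sum_ke^{\Lambda'k}Y_k$ has finite expectation. Hence $Y_k=o(e^{-\Lambda'k})$ almost surely.

## 5 A Lower Bound under Upper Curvature Alone

We now allow any measurable randomized algorithm. It knows $\tau,\mu,L,\rho$, starts at $x_0=0$, makes $k$ adaptive oracle calls at arbitrary points, and returns some $\hat x_k$.

**Theorem 9.** *Let $\tau\in(0,1]$, $\kappa\le10^{-3}$, $\rho\ge1$ and $k\ge1$. In sufficiently large dimension, for every such algorithm there are a function and an oracle satisfying Assumptions 1, 2 and 4, with $E_0>0$, such that*

$$\mathbb E[f(\hat x_k)-f^*]\ge\frac\tau{48}\Big(1-\frac1{\rho(\beta^{-1}-4)}\Big)^kE_0.$$

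With the smallest admissible $\varepsilon$, Theorem 7 has contraction factor $1-\frac1{\rho(\beta^{-1}+1)}$. The optimal dimension-free exponent under Assumptions 1, 2 and 4 is therefore $\frac\beta\rho(1+O(\beta))$. For $\rho=1$, Theorem 6 shows that adding Assumption 3, with any fixed $\ell$, strictly increases its leading constant.

## 6 Convergence Proofs

In Sections 6.1–6.3 we take $L=1$, $x^*=0$ and $f^*=0$.

### 6.1 The Quadratic Part of the Lyapunov Function

We use a quadratic form with a negative term, as in Aujol et al. (2022) and Hermant et al. (2025):

$$K(x,z)=\frac{\eta^2}2\|z\|^2-\frac c2\|x\|^2,\qquad c:=\frac{r\eta}2.$$

**Lemma 10.** *We have $\tau(\eta-c)=r$ and $\eta^2\le2\kappa$. Under Assumption 2, $f(x)+K(x,z)\ge\varepsilon f(x)$. Along (1),*

$$\dot K+rK\le\frac{r\kappa-c^2}2\|x_t\|^2.\tag{5}$$

*Proof.* The first identity is the definition of $\eta$. The condition on $\varepsilon$ is equivalent to $r\le(1-r)\beta$. Since $m=\beta^2/(2\tau)$,

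$$\frac cm=\frac{r^2}{\beta^2(1-r/2)}\le\frac r\beta=1-\varepsilon.$$

Lemma 1 then gives $f+K\ge\varepsilon f$. Next,

$$\eta^2-c+\frac{c\eta}2=\eta^2\Big(1-\frac\tau2+\frac{(1+\tau)r}4\Big)\le\eta^2\Big(1-\frac\tau2\Big)(1+r)=\kappa\,\frac{r^2(1+r)}{\beta^2(1-r/2)^2}\le\kappa,$$

because $(1-r)^2(1+r)\le1-r\le(1-r/2)^2$. In particular, $\eta^2\le2\kappa$.

Along (1), $\dot K=c\eta(\|x_t\|^2-\|z_t\|^2)$, so $\dot K+rK=\frac r2(\eta^2-c)\|x_t\|^2$. The previous display now gives (5). ∎

### 6.2 Proof of Theorem 6

Since $\kappa\le10^{-3}$, Lemma 10 gives $r\le\eta\le\frac1{20}$.

**Setting.** Let $\psi(x,z)=f_1(x)+K(x,z)$, so that $\psi(x,z)\ge\varepsilon f(x)$. Fix $(x,z)$ with $\psi(x,z)<\infty$. For $t>0$, put

$$(x_t,z_t)=\Phi_t(x,z),\qquad\varphi(t)=f_{s_t}(x_t)+K(x_t,z_t)\ge0.$$

By Lemma 2(1), $\varphi$ is continuous on $(0,\infty)$ and $C^1$ away from $t_0$. For small $t$ we have $\|x_t-x\|=O(t)$ and $t\le1-s_t$. Lemma 2(2) thus yields

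$$\limsup_{t\downarrow0}\varphi(t)\le\psi(x,z).\tag{6}$$

Let $\psi^+$ be the value of $\psi$ after one iteration of (EA) from $(x,z)$ with the pair $(T,N)$. Put $\Psi(t)=\mathbb E^\circ[\psi^+\mid T=t]$. Below we abbreviate $s=s_t$, $\theta=\theta_t$, $a=a(s_t)$ and $G=G_s(x_t)$.

**Computations.** Lemma 2(1) and (5) give

$$\dot\varphi+r\varphi\le\eta\langle G,z_t-x_t\rangle+\frac{\dot s}2\|G\|^2+r\Big(f_s(x_t)+\frac\kappa2\|x_t\|^2\Big)-\frac{c^2}2\|x_t\|^2.\tag{7}$$

At the jump, the envelope term is controlled by Lemma 2(3), and the term in $z$ by Lemma 3. Since $G=\nabla f(x_t+sG)$ and $\nabla f$ is $\ell$-Lipschitz, the term $-\frac c2\|x\|^2$ increases by at most

$$c\langle x_t,\nabla f(x_t)\rangle\le c\langle x_t,G\rangle+c\ell s\|x_t\|\|G\|.$$

Therefore

$$\Psi-\varphi\le\frac{\theta^2(1+a)-(1-s)}2\|G\|^2-\theta\eta\langle G,z_t\rangle+c\langle G,x_t\rangle+c\ell s\|x_t\|\|G\|.\tag{8}$$

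Divide (8) by $\theta$ and add (7). The terms in $\langle G,z_t\rangle$ cancel. Young's inequality gives

$$\frac{c\ell s}\theta\|x_t\|\|G\|\le\frac{c^2}2\|x_t\|^2+\frac{\ell^2s^2}{2\theta^2}\|G\|^2.$$

As $\theta\ge1$, we have $r/\tau\le\eta-c/\theta\le\eta$. By Lemma 2(4),

$$-\Big(\eta-\frac c\theta\Big)\langle G,x_t\rangle+r\Big(f_s(x_t)+\frac\kappa2\|x_t\|^2\Big)\le\eta s\|G\|^2.$$

Combining these bounds,

$$\dot\varphi+r\varphi+\frac{\Psi-\varphi}\theta\le\frac12\Big[\dot s+\theta(1+a)-\frac{1-s}\theta+\frac{\ell^2s^2}{\theta^2}+2\eta s\Big]\|G\|^2.$$

**Parameter choices.** For $t<t_0$, the bracket equals $(2\eta-\frac1{10})s\le0$ by (2). For $t>t_0$ it vanishes, since $s=a=0$ and $\theta=1$. Thus, for $t\ne t_0$,

$$\frac d{dt}\big(e^{rt}S(t)\varphi(t)\big)\le-e^{rt}\frac{S(t)}{\theta_t}\Psi(t).$$

Integrating, and using (6) and $\varphi\ge0$, we get $\mathbb E^\circ[e^{rT}\psi^+]\le\psi(x,z)$. Under the tilted law used by the algorithm, this reads

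$$\mathbb E[q^{-N}\psi^+]\le\psi(x,z).\tag{9}$$

**Conclusion.** Write $\psi_j=\psi(\tilde x_j,\tilde z_j)$. Lemma 2(3) with $s=0$, together with $\eta^2\le2\kappa$, gives $\psi_0\le E_0$. By (9), $q^{-n_j}\psi_j$ is a non-negative supermartingale. For $n\ge1$, optional stopping at the bounded time $\min\{j:n_j\ge n\}$ gives

$$\sum_j\mathbb E[\psi_j\mathbf 1_{\{n_j=n\}}]\le q^{n-1}E_0.$$

The variable $N_{j+1}$ is independent of $(\psi_j,n_j)$, and $\mathbb P(N_{j+1}>i)\le q^{i+1}\mathbb E^\circ[e^{rT}\mathbf 1_{\{N>i\}}]$. Hence

$$\mathbb E[\psi_J]=\sum_{n=1}^k\mathbb P(N_1>k-n)\sum_j\mathbb E[\psi_j\mathbf 1_{\{n_j=n\}}]\le q^kE_0\,\mathbb E^\circ[Ne^{rT}].$$

Given $T=t$, the reference mean of $N$ is $\theta_t/2$ if $t<t_0$, and $1$ otherwise. Thus

$$\mathbb E^\circ[Ne^{rT}]\le e^{rt_0}\Big(\frac{t_0}2+\frac1{1-r}\Big)\le2.$$

The theorem follows from $\varepsilon f(\hat x_k)\le\psi_J$, inequality (3) and Lemma 4. ∎

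### 6.3 Proof of Theorem 7

Along (1), let $\varphi(t)=f(x_t)+K(x_t,z_t)\ge0$ and $g=\nabla f(x_t)$. Let $\Psi(t)$ be the mean of $f+K$ after the gradient step of (4), taken at time $t$.

By Assumptions 1 and 4, this step decreases $f$ by at least $\|g\|^2/(2\rho)$ in mean. It increases $K$ by at most $\|g\|^2/(2\rho)+\langle g,cx_t-\eta z_t\rangle/\rho$ in mean. With (5), Assumption 2 and $\tau(\eta-c)=r$, we obtain

$$\dot\varphi+r\varphi+\rho(\Psi-\varphi)\le-(\eta-c)\langle g,x_t\rangle+r\Big(f(x_t)+\frac\kappa2\|x_t\|^2\Big)\le0.$$

This says $\rho e^{-(\rho-r)t}\Psi\le-\frac d{dt}(e^{-(\rho-r)t}\varphi)$. Integration gives

$$\int_0^\infty(\rho-r)e^{-(\rho-r)t}\Psi(t)\,dt\le\Big(1-\frac r\rho\Big)\varphi(0).$$

Each iteration therefore contracts the mean of $f+K$ by the factor $1-r/\rho$. Its initial value is at most $E_0$, and $f+K\ge\varepsilon f$. ∎

### 6.4 Proof of Theorem 9

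We build a function that reveals one coordinate per gradient. We hide the coordinates by a random rotation, as in Woodworth and Srebro (2016) and Carmon et al. (2020). We slow their discovery with a Bernoulli oracle, following Arjevani et al. (2023). The specific task here is to lose nothing in the leading constant.

Rescale so that $L=1+m$, and set

$$b=\sqrt{2\tau m}=\beta\sqrt{1+m},\qquad A=\tau/b,\qquad\omega=1-b(1+3b).$$

Then $mA=b/2$, and $\kappa\le10^{-3}$ gives $b\le\frac1{20}$ and $A\ge20$. Since $\frac1\beta\le\frac1b+\frac1{4A}$,

$$\frac1{1-\omega}\ge\frac1b-3\ge\frac1\beta-4.\tag{10}$$

Choose $M>k$ with $\omega^{M-k}\le\frac14$, and let $\nu=b^2\omega^M/(6M)$.

We use the following smoothing fact twice. Take finitely many $C^1$ functions that satisfy Assumption 1 with a common constant. Shift all but one by independent uniform random constants, take the minimum, and average over the shifts. The result is differentiable, satisfies Assumption 1 with the same constant, and its gradient is the mean gradient of the minimizing function. Indeed, minima and averages preserve concavity, ties at a given point have probability zero, and dominated convergence applies.

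**Step 1: one-dimensional pieces.** Let $\chi(t)=b+(1+2b)\min\{1,t_+/\nu\}$. Define $P$ by

$$P'(t)=t-\max\{\chi(t),\min\{t,A\}\},\qquad P(A)=0.$$

Then $P\ge0$, and $P-t^2/2$ is concave and Lipschitz. Also $\Delta:=P(0)\le\frac12(1+3b)^2<\frac23$.

Put $Q_p(t)=\Delta+pt+t^2/2$. For a function $\phi$ of one variable, put $D\phi(t)=\phi'(t)(t-A)-\tau\phi(t)$. Using $\tau=bA$, we compute

$$DQ_p(t)=-A(p+b\Delta)-\big(A-(1-\tau)p\big)t+(1-\tau/2)t^2.\tag{11}$$

We have $DP\ge0$ everywhere:

- For $t\le0$, $P=Q_{-b}$ and every term of (11) is non-negative.
- On $[0,\nu]$, $P'\le-b$ and $P\le\Delta$, so $DP\ge b(A-1-A\Delta)\ge0$.
- On $[\nu,1+3b]$, $P=\frac12(1+3b-t)^2$ and $A\ge1+3b$.
- For $t\ge1+3b$, $P=\frac12(t-A)_+^2$.

We also have $P\le Q_{p'}+2\nu$ for every $p'\in[-1-3b,-b]$. Indeed, $P-Q_{p'}$ vanishes at $0$. Its derivative is non-negative on $(-\infty,0]$, at most $2$ on $[0,\nu]$, and non-positive afterwards.

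For $p\in\{-1,b/2\}$, the slope $p'=p-2b(1-(1-\tau)p/A)$ lies in that interval. With (11), this gives

$$Q_p-P+\frac{2b}ADQ_p\ge-2b(p+b\Delta)-2\nu,\qquad p\in\{-1,b/2\}.\tag{12}$$

**Step 2: a quasar-convex chain.** For $x\in\mathbb R^M$, write $t_j=\omega^{-j/2}x_j$, and let $\bar x_j=A\omega^{j/2}$. For $1\le i\le M$, define

$$H_i(x)=\sum_{j<i}\omega^jP(t_j)+\omega^iQ_{-1}(t_i)+\sum_{j>i}\omega^jQ_{b/2}(t_j),\qquad H_{M+1}(x)=\sum_{j=1}^M\omega^jP(t_j).$$

Let the $\zeta_i$ be independent and uniform on $[(M-i+\frac12)\nu,(M-i+1)\nu]$, and let $\zeta_{M+1}=0$. Set

$$h(x)=\mathbb E\min_{1\le i\le M+1}\big(H_i(x)-\zeta_i\big).$$

Then $h$ is differentiable, and $h-\frac12\|\cdot\|^2$ is concave and Lipschitz.

Write $\mathcal DH=\langle\nabla H,x-\bar x\rangle-\tau H$. This operator acts as $D$ on each summand, so $\mathcal DH_{M+1}\ge0$. For $i\le M$, (12) and $DP\ge0$ give

$$H_i-H_{M+1}+\frac{2b}A\mathcal DH_i\ge2b\omega^i\delta-2M\nu,\qquad\delta:=1-b\Delta-\frac{\omega b}{1-\omega}\Big(\frac12+\Delta\Big).$$

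By the choice of $\omega$,

$$(1-\omega)\delta=(1-\omega)\Big(1+\frac b2\Big)-b\Big(\frac12+\Delta\Big)\ge b^2\Big(\frac12-3b\Big).$$

Hence $\delta\ge b/4$, and $2b\omega^i\delta-2M\nu\ge M\nu$.

If $i\le M$ attains the minimum at $x$, then $H_i(x)-H_{M+1}(x)\le\zeta_i\le M\nu$. It follows that $\mathcal DH_i(x)\ge0$, and therefore $\mathcal D(H_i-\zeta_i)(x)\ge0$. Averaging gives $\mathcal Dh\ge0$.

For $i\le M$ we have $H_i(\bar x)\ge\omega^MQ_{-1}(A)>M\nu$. Thus $h=H_{M+1}\ge0$ near $\bar x$, and $h(\bar x)=0$. Since $\mathcal Dh\ge0$, the map $t\mapsto t^{-\tau}h(\bar x+t(x-\bar x))$ is non-decreasing for $t>0$. So $h\ge0$ everywhere.

**Step 3: embedding.** Let $U=(u_1,\dots,u_M)$ be a $d\times M$ matrix with orthonormal columns, and let $x^*=U\bar x$. Define

$$F_U(y)=h(U^\top y)+\frac12\|y-UU^\top y\|^2+\frac m2\|y-x^*\|^2.$$

This function has minimum $0$ at $x^*$ and satisfies Assumption 1. It satisfies Assumption 2 because $\mathcal Dh\ge0$ and $m(1-\tau/2)=\tau\mu/2$.

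We can write $F_U(y)=\frac L2\|y\|^2+\Gamma(U^\top y)$, where $\Gamma=\mathbb E\min_i(\Gamma_i-\zeta_i)$ is Lipschitz and

$$\Gamma_i(x)=H_i(x)-\frac12\|x\|^2-m\langle x,\bar x\rangle+\frac m2\|\bar x\|^2.$$

Because $mA=b/2$, the function $\Gamma_i$ depends only on $x_1,\dots,x_i$.

For $i'>i$, the difference $H_{i'}-H_i$ depends only on $x_i,\dots,x_M$ and vanishes when these are zero. Moreover, $\zeta_i-\zeta_{i'}\ge\nu/2$. By continuity, there is $\alpha>0$ such that, for every $i\le M$,

$$\max_{j\ge i}|x_j|<\alpha\quad\Longrightarrow\quad\Gamma(x)=\Gamma^{(i)}(x):=\mathbb E\min_{i'\le i}\big(\Gamma_{i'}(x)-\zeta_{i'}\big).\tag{13}$$

To make distant queries uninformative, let $B(y)=\frac{3L}8\|y\|^2+8L\|\bar x\|^2$. With $\zeta$ uniform on $[0,1]$, our hard function is

$$f(y)=\mathbb E\min\{F_U(y),\,B(y)+\zeta\}.$$

Where the second term attains the minimum, $B(y)+\zeta\le F_U(y)\le\frac L2\|y-x^*\|^2$. This forces $\|y-x^*\|\ge4\|x^*\|$, so

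$$\langle\nabla B(y),y-x^*\rangle\ge\frac{9L}{16}\|y-x^*\|^2\ge B(y)+\zeta+\frac\mu2\|y-x^*\|^2.$$

Thus $f$ satisfies Assumptions 1 and 2, with $f^*=0$. Since $\Gamma$ is Lipschitz, $f=B+\frac12$ outside a ball centered at $0$ whose radius $R$ is independent of $d$ and $U$.

Finally, $f(0)\le(\Delta/A^2+m/2)\|x^*\|^2$, where $A^{-2}\le2\mu$ and $m\le\mu$. Hence $E_0\le3\mu\|x^*\|^2$.

**Step 4: information.** Take $\nabla f(y,\xi)=\rho\xi\nabla f(y)$, with $\xi$ Bernoulli of mean $1/\rho$. This oracle satisfies Assumption 4. Draw $U$ uniformly. Condition on the algorithm's seed and on $\xi_1,\dots,\xi_k$, and let $n=\sum_i\xi_i$.

Consider an auxiliary run, and let $y_i$ be its $i$-th query with $\xi=1$. If $\|y_i\|>R$, answer $\rho\nabla B(y_i)$. Otherwise, answer as if $\Gamma$ were replaced by $\Gamma^{(i)}$. By induction, $y_i$ depends only on $u_1,\dots,u_{i-1}$, and the output $\hat y$ depends only on $u_1,\dots,u_n$.

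Given $u_1,\dots,u_{i-1}$, each $u_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. Therefore

$$\mathbb P\big(\|y_i\|\le R,\ |\langle u_j,y_i\rangle|\ge\alpha\big)\le\frac{R^2}{\alpha^2(d-M)}.$$

For $d$ large, none of these events occurs with probability at least $5/6$. In that case, (13) shows that the auxiliary and true runs coincide.

Changing the signs of $u_{n+1},\dots,u_M$ preserves $\hat y$ and the law of $U$. So with probability at least $1/2$, the inner product of $\hat y$ with $\sum_{j>n}\bar x_ju_j$ is non-positive. In that case,

$$\|\hat y-x^*\|^2\ge\sum_{j>n}\bar x_j^2\ge\frac34\omega^n\|x^*\|^2.$$

The true output thus satisfies this bound with probability at least $1/3$. Averaging over the binomial variable $n$,

$$\mathbb E\|\hat x_k-x^*\|^2\ge\frac14\Big(1-\frac{1-\omega}\rho\Big)^k\|x^*\|^2.$$

Since $\|x^*\|$ does not depend on $U$, the same bound holds for some fixed $U$. We conclude with Lemma 1, $m\ge\tau\mu/2$, $E_0\le3\mu\|x^*\|^2$ and (10). ∎

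## Appendix A. Technical Lemmas

### A.1 Proof of Lemma 2

For $s=0$, $G=\nabla f(x)$. For $0<s<1$, the function maximized in $f_s(x)$ is strongly concave. Writing its unique maximizer as $w=x+sG$, the optimality condition is $G=\nabla f(w)$. In both cases,

$$f_s(x)=f(w)-\frac s2\|G\|^2.\tag{14}$$

Assumption 1 gives $\langle G-\nabla f(x),sG\rangle\le s^2\|G\|^2$, and hence

$$(1-s)\|G\|\le\|\nabla f(x)\|.\tag{15}$$

**Statement 1.** By (15), $G_s(x)$ is locally bounded in $(s,x)$. By uniqueness, it is then continuous. Continuity of $f_s(x)$ follows from (14), and Danskin's theorem gives the derivatives.

**Statement 2.** For $s>0$, combine $f(w')\le f_1(x)+\frac12\|w'-x\|^2$ with $\|w'-x\|^2\le\frac{\|w'-x'\|^2}s+\frac{\|x'-x\|^2}{1-s}$, and take the supremum over $w'$. For $s=0$, take $w'=x'$ in the first inequality.

**Statement 3.** Completing the square in Assumption 1 gives $f_1(x-\nabla f(x))\le f(x)-\frac12\|\nabla f(x)\|^2$. Assumption 1 at $w$ gives $f(x)\le f(w)-(s-\frac{s^2}2)\|G\|^2$. Insert (14) and (15).

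**Statement 4.** Take $x^*=0$ and $f^*=0$. The left side equals $\langle G,w\rangle$, and $\langle G,w\rangle\ge\tau(f(w)+\frac\kappa2\|w\|^2)\ge0$. Hence $\|x\|^2=\|w-sG\|^2\le\|w\|^2+s^2\|G\|^2$. With (14) and $\kappa s\le1$, this gives $f(w)+\frac\kappa2\|w\|^2\ge f_s(x)+\frac\kappa2\|x\|^2$. ∎

### A.2 Proof of Lemma 3

The case $s=0$ is immediate, so let $s>0$. The first-order remainder of $f+\frac\lambda2\|\cdot\|^2$ is at most $\frac{1+\lambda}2\|x-y\|^2$ in absolute value. Its gradient is therefore $(1+\lambda)$-Lipschitz. Thus $g_j\mapsto g_{j+1}$ is an $a$-contraction with fixed point $G=G_s(x)$.

Put $d_j=g_j-g_{j-1}$ and $e_j=\|G-g_j\|^2$. Then $\|d_j\|\le a^{j-1}\|g_1\|$ and $e_j\le a^{2j}\|G\|^2$, so the series below converge absolutely. First, $\mathbb E\widehat G=\sum_jd_j=G$. Second,

$$\mathbb E\|\widehat G\|^2=\sum_{i,j\ge1}\frac{\langle d_i,d_j\rangle}{a^{\min\{i,j\}-1}}=\sum_{i\ge1}\frac{e_{i-1}-e_i}{a^{i-1}}=e_0+(1-a)\sum_{i\ge1}\frac{e_i}{a^i}\le(1+a)\|G\|^2.\qquad∎$$

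### A.3 Proof of Lemma 4

We have $\mathbb E^\circ T=\int_0^{t_0}S\,dt+S(t_0)$ and $\mathbb E^\circ N=\frac12\int_0^{t_0}S\,dt+S(t_0)$. Thus

$$\Theta_\ell=1+\frac I{1+I},\qquad I:=\frac12\int_0^{t_0}\frac{S(t)}{S(t_0)}\,dt\ge\frac{t_0}2.$$

**General $\ell$.** The ratio $\ell s/\theta(s)=\frac{\ell s(1-s)}{2+(\ell-1)s}$ is at most $1$ and at most $\ell s/2$. Hence $v(s)\le\frac{3(1+\ell s)}{1-s}$. Jensen's inequality for the density $2(1-s)$ gives

$$I\ge\frac16\int_0^1\frac{1-s}{1+\ell s}\,ds\ge\frac1{4\ell+12}.$$

This proves the first claim.

**The case $\ell=1$.** We must show $I\ge1/9$. With $u=1-s$, we have $\theta=2/u$ and $dt=du/v$. Since $u^2(1-u)\le4/27$,

$$2uv=8-4u-u^3+u(1-u)\Big(\frac{u^2(1-u)}2+\frac15\Big)\le\Pi(u):=8-4u-u^3+\frac27u(1-u).$$

Let $W(u)=\int_0^uy\,\Pi(y)^{-1}dy$ and $I_0=W(1)$. Then $dt\ge2W'(u)\,du$, and

$$\frac{S(t)}{S(t_0)}\ge1+\int_u^1yW'(y)\,dy.$$

As $\Pi$ is positive and decreasing on $[0,1]$, we have $W(u)\le u^2I_0$. By Fubini's theorem,

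$$I\ge I_0+\int_0^1uW(u)W'(u)\,du\ge I_0+I_0^{-1/2}\int_0^1W^{3/2}W'\,du=I_0+\frac25I_0^2.$$

To bound $I_0$, note that $\int_0^1u(1+u^3)\,du=\frac7{10}$ and

$$\int_0^1u(1+u^3)^2\,\Pi(u)\,du=\frac{41}5-\frac{28}9-\frac{119}{220}+\frac27\Big(\frac79-\frac{89}{140}\Big)<4.59.$$

The Cauchy–Schwarz inequality gives $I_0\ge0.49/4.59>0.1067$. Hence $I>0.1112>1/9$. ∎
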